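# Unconstrained black box optimization with sublinear dimension dependence for gradient $q$-norms, $q>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For black box functions on $\mathbb R^n$ that are bounded below and have a Euclidean Lipschitz gradient, Kimiaei & Neumaier reach gradient 2-norm $\le\varepsilon$ with $O(n\varepsilon^{-2})$ function evaluations. This paper strengthens the conclusion without assuming sparsity or convexity. Function values are exact, and bounds for the Lipschitz constant and the initial gap are given.

With probability arbitrarily close to 1, gradient $q$-norm $\le\varepsilon$ is reached with $O(n^{2/q}\varepsilon^{-2})$ expected evaluations for each fixed $2\le q<4$. By Hölder's inequality, each of these bounds implies the 2-norm bound. For $4\le q\le\infty$, up to logarithmic factors, $\min\{n^{q/(3q-4)}\varepsilon^{-2},\varepsilon^{-(3q-4)/(q-2)}\}$ evaluations suffice. For the maximum norm this is $\min\{n^{1/3}\varepsilon^{-2},\varepsilon^{-3}\}$. When $n$ exceeds a fixed power of $1/\varepsilon$, the second term of the minimum is optimal among all stochastic algorithms, up to logarithmic factors.

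**Keywords:** Derivative-free optimization, complexity bounds, random search directions, sketching, lower bounds.

**MSC Classification:** primary 90C56

## 1 Introduction

We want to find an approximately stationary point of a function $f:\mathbb R^n\to\mathbb R$ that is accessible only through its exact values. Complexity results for this task of black box optimization (BBO) usually measure the gradient $g(x)$ in the 2-norm. Numerical work often uses the maximum norm instead. Both occur in Kimiaei & Neumaier [13], the first in the theory and the second in the preparation of the benchmark.

We show that the choice of norm changes the complexity by a power of $n$. The reason is that the gradient is either large in the 2-norm, so that random steps are productive, or small in the 2-norm, so that its large components can be located with few evaluations.

### 1.1 Complexity

Write $\|\cdot\|=\|\cdot\|_2$. For a starting point $x_0$ we assume, with known constants $L$ and $\Delta$:

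**(A1)** $f$ is differentiable and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**(A2)** $f(x_0)-\inf f\le\Delta$.

The scaled norms of [13] reduce to this setting by a diagonal change of variables. Given $2\le q\le\infty$ and $0<\eta<1$, the goal is to return, with probability $\ge1-\eta$, a point with
$$\|g(x)\|_q\le\varepsilon. \tag{1}$$
Throughout, we put $T:=L\Delta/\varepsilon^2$ and assume $T\ge1$.

For $q=2$, bounds of order $n\varepsilon^{-2}$ are due to Gratton et al. [11], Nesterov & Spokoiny [14], Bergou et al. [3], and Kimiaei & Neumaier [13, Theorem 4.2]. Xia & Yuan [18] proved that the order $nT$ is optimal when $T$ is large and $n\ge CT\log(2+T)$. Thus the order of the bound cannot be lowered, but one may ask for a stronger conclusion at the same cost.

For $q>2$, these results give $O(nT)$. We know of no better earlier bound under (A1) and (A2) alone. A sublinear dependence on $n$ was obtained under sparsity or compressibility assumptions by Wang et al. [17], Cai et al. [4] and Qiu & Tong [16]. For convex functions with a minimizer in an $\ell_p$ ball, $p<2$, it was obtained by Gorbunov et al. [10], with lower bounds by Dorn et al. [8].

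| case | upper bound | lower bound (for large $T$) |
|---|---|---|
| $2\le q<4$ | $O(n^{2/q}T)$ | same order if $n\ge CT\log(2+T)$ and $n^{1-2/q}\le cT$ |
| $2<q\le4$ | $\widetilde O(\min\{n^{2/q}T,\ T^{q/(q-2)}\})$ | the minimum, if $n\ge CT\log(2+T)$ |
| $4\le q<\infty$ | $\widetilde O(\min\{n^{q/(3q-4)}T,\ T^{(3q-4)/(2q-4)}\})$ | $\Omega(T^{(3q-4)/(2q-4)})$ if $n\ge T^{18}$ |
| $q=\infty$ | $O(\min\{n^{1/3}T,\ T^{3/2}\}\log(2nT))$ | $\Omega(T^{3/2})$ if $n\ge T^{18}$ |

*Table 1: Evaluations needed for (1), for fixed $q$ and fixed $\eta\le1/3$ (present paper). $\widetilde O$ hides powers of $\log(2nT)$. The first two rows count expected evaluations, and their lower bounds are deduced from [18].*

The first row contains the nonconvex bound of [13], with no logarithmic loss in $n$ or $\varepsilon$ (Corollary 4.2). Randomization is essential: for $T\ge4$, deterministic algorithms need $\Omega(n)$ evaluations for every $q$ (Proposition 5.1).

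We do not know whether the term $n^{q/(3q-4)}T$ is optimal for $q>4$. The convex cases of [13] are not treated here.

### 1.2 Algorithms and their ingredients

The *tournament direct search* *TDS* handles $q\le4$. It selects a coordinate by a knockout tournament of random size. Random signed sums, subsampling at geometric rates and bisection are familiar tools for locating large entries of a vector [6, 12, 7], and [16] uses adaptive sparse recovery in BBO. Our contribution here is the inequality (5), which needs no sparsity.

The *sketched descent search* *SDS* handles $q\ge4$. It tracks the gradient to a coarse componentwise accuracy, using the recursive estimator of SARAH and SPIDER [15, 9]. More accurate estimates are computed only when the coarse one yields no good step.

Section 2 develops the search directions, Section 3 states the algorithms, and Section 4 analyzes them. Section 5 contains the lower bounds. From now on, all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For $q=\infty$, exponents are understood as limits.

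## 2 Search directions for BBO

### 2.1 Probing a direction

By (A1),
$$|f(x+p)-f(x)-g(x)^Tp|\le\tfrac L2\|p\|^2. \tag{2}$$
Taking $p=-g(x)/L$ and using (A2) gives
$$\|g(x)\|^2\le2L\Delta\quad\text{whenever } f(x)\le f(x_0). \tag{3}$$
For a tolerance $\delta>0$, define $D(x,0):=0$ and, for $p\neq0$,
$$D(x,p):=\frac{f(x+hp)-f(x)}h,\qquad h:=\frac{2\delta}{L\|p\|^2}.$$
This costs one evaluation once $f(x)$ is known. By (2),
$$|D(x,p)-g(x)^Tp|\le\delta. \tag{4}$$

### 2.2 A tournament direction

For a parameter $r\in[2,4]$ and $j=0,\dots,\lfloor\log_2n\rfloor$, put
$$\omega_j:=2^{-j(4-r)/2},\qquad W:=\sum_j\omega_j,\qquad A_r:=\sum_j(j+1)\omega_j.$$
Since $1-2^{-u}\ge u/2$ on $[0,1]$, we have
$$A_r\le\min\{16(4-r)^{-2},\ (1+\log_2n)^2\}.$$

**2.1 Algorithm. Tournament trial (trial)**

*Purpose: Improve $x$ along a coordinate selected by a tournament.*

1. Draw a depth $j$ with probability $\omega_j/W$.
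2. Attach to each leaf of a complete binary tree of depth $j$ an independent vector, uniformly distributed on $\{\pm e_1,\dots,\pm e_n\}$. Attach to each inner node the sum of the vectors of its two children.
3. Starting at the root, move repeatedly to the child whose vector $p$ has the larger $|D(x,p)|$, breaking ties by a fixed rule. Let $\pm e_I$ be the vector of the leaf reached.
4. Put $x'=x-D(x,e_I)e_I/L$, and return the better of $x$ and $x'$.

A trial uses at most $2j+2$ evaluations, hence at most $2A_r/W$ on average. Its *gain* is the decrease of $f$ that it achieves. We write $\gamma(x)$ for the expected gain.

**2.2 Proposition.** *Let $g=g(x)$ and $\lambda:=\|g\|/\sqrt n\ge2\delta$. Then $\gamma(x)\ge(\mathbf E g_I^2-\delta^2)/2L$, and*
$$144\,W\,\mathbf E g_I^2\ \ge\ \frac{\|g\|_r^r}{n\lambda^{r-2}}\ \ge\ \frac{\|g\|_r^2}{n^{2/r}}. \tag{5}$$

*Proof.* By (2) and (4),
$$f(x')\le f(x)-\frac{g_I^2-(D(x,e_I)-g_I)^2}{2L}\le f(x)-\frac{g_I^2-\delta^2}{2L},$$
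which gives the first claim.

Fix a depth $j\ge1$ and a leaf, and condition on its vector being $\pm e_i$. The siblings of the nodes on its path to the root have $2^l$ leaves, $l=0,\dots,j-1$. Let $Z_l$ be the inner products of their vectors with $g$. Then $\mathbf EZ_l^2=2^l\lambda^2$, so $\mathbf E\sum_l|Z_l|\le\frac52\,2^{j/2}\lambda$. Hence $\sum_l|Z_l|<5\cdot2^{j/2}\lambda$ with probability $\ge\frac12$.

Suppose that this event occurs and that $|g_i|\ge6\cdot2^{j/2}\lambda$. At each level $l$, the vector $p$ on the path satisfies
$$|g^Tp|-|Z_l|\ge|g_i|-\sum_{l'\le l}|Z_{l'}|>2\delta.$$
By (4), the leaf wins. Since only one leaf can win, summing over the $2^j$ leaves gives
$$\Pr(I=i\mid j)\ge\frac{2^j}{2n}\qquad\text{if } y_i:=|g_i|/\lambda\ge6\cdot2^{j/2}.$$

If $y_i\ge6\sqrt2$, take the largest such $j$. It is an allowed depth because $y_i\le\sqrt n$, and
$$\omega_j2^j=2^{j(r-2)/2}\ge\big(y_i/(6\sqrt2)\big)^{r-2}\ge y_i^{r-2}/72.$$
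If $y_i<6\sqrt2$, use $\Pr(I=i\mid j=0)=1/n$ and $y_i^{r-2}\le72$. In both cases
$$W\Pr(I=i)\ge y_i^{r-2}/(144n).$$
Multiplying by $g_i^2$ and summing gives the first inequality in (5). The second follows from $\lambda\le n^{-1/r}\|g\|_r$. □

### 2.3 Sketched directions

With new independent vectors $u_1,\dots,u_m$, uniform on $\{-1,1\}^n$, define the *sketches*
$$S(x;m):=\frac1m\sum_tD(x,u_t)u_t,\qquad S(x,z;m):=\frac1m\sum_t\big(D(x,u_t)-D(z,u_t)\big)u_t.$$
They estimate $a=g(x)$ and $a=g(x)-g(z)$, respectively. By (4), each differs by at most $2\delta$ in the maximum norm from $a+E$, where
$$E:=\frac1m\sum_t(a^Tu_t)u_t-a$$
is the *sampling error*.

**2.3 Proposition.**

*(i) Let $E^1,E^2,\dots$ be the sampling errors of successive sketches, where $a_k$ and $m_k$ may depend on the past. Suppose that $\sum_k\|a_k\|^2/m_k\le V$ always holds. Then, for $b>0$,*
$$\Pr\Big(\sup_k\|E^1+\dots+E^k\|_\infty>b\Big)\le2ne^{-b^2/2V}.$$

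*(ii) Let $\|v-g\|_\infty\le\sigma$, and obtain $p$ from $v$ by setting all entries of modulus $<2\sigma$ to zero. Then*
$$g^Tp\ge\tfrac12\|p\|^2,\qquad\sum_{|g_i|\ge3\sigma}g_i^2\le\tfrac94\|p\|^2.$$

*Proof.* (i) For a random sign vector $u$, the quantity $(a^Tu)u_i-a_i=\sum_{l\ne i}a_lu_lu_i$ is a sum with independent signs. Hence, conditionally on the past,
$$\mathbf Ee^{tE^k_i}\le e^{t^2\|a_k\|^2/2m_k}.$$
So $\exp\sum_{l\le k}\big(tE_i^l-t^2\|a_l\|^2/2m_l\big)$ is a supermartingale. Apply the maximal inequality for nonnegative supermartingales with $t=\pm b/V$, and sum over $i$.

(ii) For a retained entry, $|g_i-v_i|\le|v_i|/2$. Hence $g_iv_i\ge v_i^2/2$ and $|g_i|\le\frac32|v_i|$. Every entry with $|g_i|\ge3\sigma$ is retained. □

We also need the following bound of Achlioptas [1], valid for every fixed $a\in\mathbb R^n$:
$$\Pr\Big(\Big|\frac1m\sum_t(a^Tu_t)^2-\|a\|^2\Big|>\frac{\|a\|^2}2\Big)\le2e^{-m/24}. \tag{6}$$

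## 3 Two stochastic descent algorithms for BBO

### 3.1 The *TDS* algorithm

For $2\le q\le4$, choose one of the settings

- **(a)** $r=q$ and $\nu=n^{2/q}$;
- **(b)** $r=4$ and $\nu=(2T)^{2/(q-2)}$, if $q>2$.

Put
$$\delta:=\frac{\varepsilon}{\sqrt{288\,nW\nu}},\qquad\gamma_0:=\frac{\varepsilon^2}{576\,W\nu L},\qquad K:=\Big\lceil\frac{8\Delta}{\gamma_0}\Big\rceil,\qquad\ell:=\Big\lceil\log_2\frac2\eta\Big\rceil.$$

**3.1 Algorithm. Tournament direct search (TDS)**

*Purpose: Find a point at which trials have small expected gain.*

1. Generate $\ell$ independent candidates. For each, draw $k$ uniformly from $\{0,\dots,K-1\}$ and apply *trial* $k$ times in succession, starting at $x_0$.
2. At each candidate, perform $3K\ell$ trials without moving, and record their mean gain.
3. Return the candidate with the smallest mean gain.

### 3.2 The *SDS* algorithm

Let $4\le q\le\infty$ and $\varepsilon':=\varepsilon/11$. We replace $f$ by
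$$x\mapsto (L/\varepsilon'^2)\,f(x_0+\varepsilon'x/L).$$
Then $L=1$, the initial gap is at most $\bar T:=121T$, and the goal becomes $\|g(x)\|_q\le11$. Put
$$G:=\min\{\bar T^{1/2},\ n^{(q-2)/(3q-4)}\},\qquad\tau:=G^{-1/(q-2)},\qquad J:=\lceil\log_2\tau^{-1}\rceil.$$
The accuracies and acceptance thresholds of the levels $j=0,\dots,J$ are
$$\tau_j:=2^{-j}\tau,\qquad\theta_0:=1,\qquad\theta_j:=4^jG/J\quad(j\ge1).$$
Since $J\le2G$, the $\theta_j$ increase with $j$. For $q=\infty$ we have $\tau=1$ and $J=0$. For this algorithm, put
$$K:=\lfloor8\bar T\rfloor+1,\qquad\Lambda:=\Big\lceil24\log\frac{2nK(J+2)}\eta\Big\rceil,\qquad\delta:=\frac{\tau_J}{10K\sqrt n}.$$

**3.2 Algorithm. Sketched descent search (SDS)**

*Purpose: Descend along the large gradient components until none are left.*

Start at $x=0$ and repeat the following at most $K$ times.

1. *Norm test.* Let $\rho^2$ be the mean of $D(x,u)^2$ over $\Lambda$ random sign vectors $u$. If $\rho>2G$, put $p=(D(x,e_i))_{i=1}^n$ and go to Step 4. We call this a *dense step*.
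2. *Tracking.* If Step 2 was executed before, most recently at the point $z$, add $d=\|x-z\|$ to a distance counter.
   - At the first execution, or if the counter exceeds $G$, *reset*: put $v=S(x;\lceil9\Lambda G^2/\tau^2\rceil)$ and set the counter to zero.
   - Otherwise add $S(x,z;\lceil\Lambda Gd/\tau^2\rceil)$ to $v$, or nothing if $d=0$.
3. *Refinement.* For $j=0,\dots,J$:
   - Take the vector $v$ if $j=0$, and a new sketch $S(x;\lceil9\Lambda G^2/\tau_j^2\rceil)$ if $j\ge1$.
   - Obtain $p$ from it by setting all entries of modulus $<2\tau_j$ to zero.
   - If $\|p\|^2\ge\theta_j$, go to Step 4.

   If no level is accepted, return $x$.
4. *Step.* Replace $x$ by $x-p/2$ and evaluate $f(x)$.

## 4 Complexity analysis

### 4.1 The case $2\le q\le4$

**4.1 Theorem.** *Assume (A1) and (A2), and let $2\le q\le4$. In setting (a) or (b), TDS returns with probability $\ge1-\eta$ a point satisfying (1). The expected number of evaluations is $O(A_r\nu T\ell^2)$.*

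*Proof.* All iterates satisfy $f(x)\le f(x_0)$. We first show that, for such points,
$$\|g(x)\|_q>\varepsilon\quad\Longrightarrow\quad\gamma(x)\ge\gamma_0. \tag{7}$$
Here $\lambda>\varepsilon/\sqrt n\ge2\delta$, so Proposition 2.2 applies. In setting (a), it gives $144W\,\mathbf Eg_I^2\ge\varepsilon^2/\nu$. In setting (b), the middle term of (5) is $Q:=\|g\|_4^4/\|g\|^2$. By Hölder's inequality and (3),
$$\varepsilon^q<\|g\|_q^q\le\|g\|^2Q^{(q-2)/2}\le2T\varepsilon^2Q^{(q-2)/2},$$
so $Q\ge\varepsilon^2/\nu$ and the same bound holds. Since $\delta^2\le\varepsilon^2/(288W\nu)$, (7) follows.

Along a run of $K$ trials, $\sum_{k<K}\mathbf E\gamma(x_k)\le\Delta$. So a candidate has $\mathbf E\gamma\le\gamma_0/8$, and it has $\gamma\le\gamma_0/4$ with probability $\ge\frac12$. Some candidate has this property with probability $\ge1-\eta/2$.

Gains lie in $[0,\Delta]$. By the Chernoff bounds, a candidate with $\gamma\le\gamma_0/4$ has mean gain $<\gamma_0/2$, and one with $\gamma\ge\gamma_0$ has mean gain $>\gamma_0/2$, except with probability
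$$\exp\Big(-\frac{3K\ell\gamma_0}{12\Delta}\Big)\le e^{-2\ell}.$$
Since $\ell e^{-2\ell}\le2^{-\ell}\le\eta/2$, the returned point has $\gamma<\gamma_0$ with probability $\ge1-\eta$. By (7), it then satisfies (1).

There are at most $4K\ell^2$ trials, each of expected cost $\le2A_r/W$, and $K=O(W\nu T)$. □

The proof in [13] shows that a small gradient is *encountered*. For that guarantee Step 1 of *TDS* suffices, and $\ell^2$ may be replaced by $\ell$.

**4.2 Corollary.** *Assume (A1) and (A2), and let $2\le q<4$. With $O((4-q)^{-2}nT\ell^2)$ expected evaluations, one finds with probability $\ge1-\eta$ a point with*
$$\|g(x)\|_2\le\varepsilon\qquad\text{and}\qquad\|g(x)\|_\infty\le\|g(x)\|_q\le\varepsilon\,n^{1/q-1/2}.$$

*Proof.* Use setting (a) with accuracy $\varepsilon n^{1/q-1/2}$, and note that $\|g\|_2\le n^{1/2-1/q}\|g\|_q$. □

### 4.2 The case $4\le q\le\infty$

**4.3 Theorem.** *Assume (A1) and (A2), and let $4\le q\le\infty$. With probability $\ge1-\eta$, SDS returns a point satisfying (1) after*
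$$O\Big(T\,\min\big\{n^{q/(3q-4)},\ T^{q/(2q-4)}\big\}\,(1+J)^2\log\frac{2nT}\eta\Big)$$
*evaluations. Here $J=O(\log 2T)$, and $J=0$ for $q=\infty$.*

*Proof.* We work with the rescaled function.

*Accuracy of the estimates.* We exclude three kinds of events.

- The deviation in (6) occurs in a norm test.
- A sketch of level $j\ge1$, taken at a point with $\|g\|\le3G$, has sampling error $>\tau_j/2$ in the maximum norm.
- After a reset at a point with $\|g\|\le3G$, and before the next reset, the accumulated sampling error of $v$ exceeds $\tau/2$ in the maximum norm.

Proposition 2.3(i) applies to the second kind with $V=\tau_j^2/\Lambda$. It applies to the third kind with $V=2\tau^2/\Lambda$. Indeed, the reset contributes at most $\tau^2/\Lambda$, an update contributes at most $d\tau^2/(\Lambda G)$ by (A1), and the distances $d$ of the updates sum to at most $G$. There are at most $K(J+2)$ events, each of conditional probability $\le2ne^{-\Lambda/24}$. So with probability $\ge1-\eta$ none occurs, and we assume this from now on.

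Since $\delta\le0.1$ and $G\ge1$, the outcome $\rho>2G$ implies $\|g\|>1.5G$, and $\rho\le2G$ implies $\|g\|\le3G$. The accumulated difference errors are at most $2K\delta\le\tau_J/2$. Hence every estimate used at level $j$ is within $\tau_j$ of $g(x)$ in the maximum norm.

*Descent.* In a dense step, $\|p-g\|\le0.1$, so $\|p\|\ge G$ and $g^Tp\ge\frac12\|p\|^2$. For the other steps, $\|p\|\ge1$, and Proposition 2.3(ii) gives the same bound for $g^Tp$. By (2), each step decreases $f$ by at least $\|p\|^2/8$. Therefore
$$\sum_{\text{steps}}\|p\|^2\le8\bar T,\qquad\text{with all }\|p\|\ge1. \tag{8}$$
There are at most $8\bar T$ steps, so the algorithm returns in Step 3. The total length of the steps is at most $4\bar T$.

*The returned point.* No level was accepted, so Proposition 2.3(ii) gives
$$\sum_{|g_i|\ge3\tau_j}g_i^2\le\tfrac94\theta_j\qquad(j=0,\dots,J).$$
For $q=\infty$ this implies $\|g\|_\infty\le3$. For $q<\infty$, split the entries of $g$ into three groups.

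- The entries with $|g_i|\ge3\tau$ have $q$-norm $\le\frac32$.
- Since $q\ge4$, we have $\tau_j^{q-2}\le4^{-j}/G$. For $1\le j\le J$, the entries with $3\tau_j\le|g_i|<6\tau_j$ thus contribute at most $(6\tau_j)^{q-2}\cdot\frac94\theta_j\le6^q/J$ to $\|g\|_q^q$. Together they have $q$-norm $\le6$.
- The remaining entries satisfy $|g_i|<3\tau_J\le3\tau^2$. They contribute at most $(3\tau^2)^{q-2}(3G)^2=3^q$.

Hence $\|g\|_q\le11$.

*The cost.* Put $B:=G/\tau^2=G^{q/(q-2)}$. Then $1\le G\le B\le G^2\le\bar T$.

The norm tests and the evaluations at the iterates cost $O(\Lambda\bar T)$.

If $G=\bar T^{1/2}$, there are no dense steps, by (3). Otherwise $n/G^2=B$. By (8) there are at most $8\bar T/G^2$ dense steps, and they cost $O(\bar TB)$.

The distances $d$ sum to at most $4\bar T$. So the updates cost $O(\Lambda\bar TB)$. There are at most $1+4\bar T/G$ resets, of cost $O(\Lambda GB)$ each, which again gives $O(\Lambda\bar TB)$.

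An iteration that reaches level $j\ge1$ is either the last one or makes a step with $\|p\|^2\ge\theta_j$. By (8) and $4^J\le4/\tau^2$, the levels $j\ge1$ cost
$$\sum_{j=1}^J\Big(1+\frac{8\bar TJ}{4^jG}\Big)\,O(\Lambda4^jGB)=O(\Lambda B^2+\Lambda J^2\bar TB).$$

The total is $O(\Lambda(1+J)^2\bar TB)$, which is the stated bound. □

## 5 Lower bounds

In this section $x_0=0$. Algorithms may evaluate $f$ anywhere and return any point.

### 5.1 Deterministic algorithms, and the case $2\le q\le4$

**5.1 Proposition.** *Let $T\ge4$ and $2\le q\le\infty$. A deterministic algorithm that achieves (1) for all $f$ with (A1) and (A2) needs more than $n/2-1$ evaluations.*

*Proof.* Suppose not, and run it on $f=0$. Its queries and its output span a subspace of dimension $\le n/2$. The orthogonal projector $\Pi$ onto the complement has trace $\ge n/2$, so $\|\Pi e_i\|^2\ge\frac12$ for some $i$. Put $u=\Pi e_i/\|\Pi e_i\|$. The function
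$$\frac{4\varepsilon^2}L\sin\frac{L\,u^Tx}{2\varepsilon}$$
satisfies (A1) and (A2) and gives the same answers. At the output, $g_i=2\varepsilon u_i\ge\sqrt2\,\varepsilon$. □

The exact-value lower bound of Xia & Yuan [18], with their bound on the Lipschitz constant of $f$ taken as $\sqrt{L\Delta}$, states the following. There are absolute constants $c_0,C>0$ such that, for $q=2$, $T\ge1/c_0$ and $n\ge CT\log(2+T)$, achieving (1) with probability $\ge\frac23$ takes $\Omega(nT)$ expected evaluations in the worst case.

**5.2 Corollary.** *Let $2\le q\le4$, let $T$ exceed a suitable absolute constant, and let $n\ge CT\log(2+T)$. Achieving (1) with probability $\ge\frac23$ takes*
$$\Omega\big(T\min\{n^{2/q},(c_0T)^{2/(q-2)}\}\big)$$
*expected evaluations in the worst case. For $q=2$, the second term is omitted.*

*Proof.* Consider functions of the first $d=\min\{n,\lfloor(c_0T)^{q/(q-2)}\rfloor\}$ variables, with $d=n$ if $q=2$. For them, (1) implies $\|g\|\le d^{1/2-1/q}\varepsilon$. This accuracy corresponds to $T'=Td^{2/q-1}\in[1/c_0,T]$. Since $q/(q-2)\ge2$, we have $d\ge CT\log(2+T)$ for large $T$. So [18] gives the bound $\Omega(dT')=\Omega(d^{2/q}T)$. □

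### 5.2 A hard function for $4\le q\le\infty$

For $q>4$ this reduction falls short of Theorem 4.3, and a new construction is needed. Like Xia & Yuan [18], we use a chain of stages with a separate estimation problem at each stage. In our stages, a sparse part of the gradient is masked by a dense part of norm about $k$. The mask is replaced while $f$ decreases by only $O(k)$, so $k$ stages fit into a gap of $O(k^2)$.

Points far from the origin are handled by the hard instance for randomized methods of Carmon et al. [5]. With its quadratic term split off, it has the following properties.

**5.3 Theorem** ([5]). *For each integer $K\ge2$ there are $n_0=O(K^2\log K)$ and a random smooth function $h$ on $\mathbb R^{n_0}$ with $|h|=O(K)$, $\|\nabla h\|=O(\sqrt K)$ and $\|\nabla^2h\|=O(1)$, such that the following holds. For every randomized algorithm that queries $h$, with probability $\ge0.99$, its first $K$ query points $y$ satisfy $\|\nabla h(y)+y/5\|>\frac12$.*

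Let $k$ be an integer exceeding a sufficiently large absolute constant, and put
$$\mu:=k^{-1/(q-2)},\qquad s:=k/\mu^2,\qquad R:=k^{14},\qquad d:=k^{34}.$$
Then $s^{1/q}\mu=1$ and $k\le s\le k^2$. Apply Theorem 5.3 with $K=k^4$, so that $n_0\le k^9$, and define
$$H(y):=4n_0\big(h(y/(2\sqrt{n_0}))-\inf h\big).$$
Then $0\le H=O(k^{13})$, $\|\nabla H\|=O(k^7)$ and $\|\nabla^2H\|=O(1)$. With probability $\ge0.99$, the first $k^4$ queries to $H$ have $\|\nabla H(y)+y/5\|>\sqrt{n_0}$, hence
$$\|\nabla H(y)+y/5\|_\infty>1. \tag{9}$$

**Random data.** Write $x=(w^1,z^1,\dots,w^k,z^k)$ with $w^j,z^j\in\mathbb R^d$. Independently of $H$ and of each other, draw for $j=1,\dots,k$:

- a set $S_j\subseteq\{1,\dots,d\}$ that contains each index independently with probability $s/d$;
- a Gaussian vector $\xi_j\sim N(0,(k^2/d)I)$;
- a uniform index $b_j\in\{1,\dots,d\}$.

Put $a_j:=\mu\mathbf 1_{S_j}+\xi_j$ and $t_j:=z^j_{b_j}$. Call the data *regular* if, for all $j$,
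$$s/2\le|S_j|\le2s,\qquad\|\xi_j\|\le2k,\qquad\|\xi_j\|_\infty\le\mu/4.$$
By the binomial and Gaussian tail bounds, the data are regular with probability $\ge0.99$.

**The function.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Fix a smooth odd $\chi$ with $0\le\chi'\le1$ and $|\chi|\le3$, such that $\chi(t)=t$ on $[-2,2]$ and $\chi'$ has compact support. Define
$$\varphi(w)_b:=\mu\chi(w_b/\mu),\qquad c_j:=\frac1s\sum_{b\in S_j}\psi(2w^j_b/\mu-1),$$
$$V_j:=-k^2\chi\big(a_j^T\varphi(w^j)/k^2\big)-\psi(8c_j-1)\,(\chi(t_j)+3),$$
$$\vartheta_j:=\frac\pi2\psi(t_j/k-1),\qquad p_j:=\cos^2\vartheta_j\prod_{i<j}\sin^2\vartheta_i,$$
$$\Psi(t):=\int_0^t\psi(u-1)\psi(2k+1-u)\,du,\qquad P(x):=\frac12\sum_i\min(x_i,0)^2.$$
With an absolute constant $C_0$ fixed below, put
$$F:=\sum_jp_jV_j-C_0\sum_j\Psi(t_j),$$
$$f(x,y):=P(x)+\Big(1-\psi\Big(\frac{\|x\|}R-2\Big)\Big)F(x)+\psi\Big(\frac{\|x\|}R-1\Big)H(y)+\frac{\|y\|^2}{10}.$$
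The weights $p_j$ select the first stage whose coordinate $t_j$ is not yet large. The term $V_j$ first pushes up the coordinates in $S_j$, and then $t_j$.

**5.4 Proposition.** *Let the data be regular.*

*(i) For an absolute constant $C_1\ge1$, the gradient of $f$ is $C_1$-Lipschitz and $f(0)-\inf f\le C_1k^2$.*

*(ii) If $\|x\|\le2R$, $t_k\le1$ and*
$$|\xi_j^T\varphi(w^j)|\le k\quad\text{for all } j, \tag{10}$$
*then $\|\nabla f(x,y)\|_q>\frac14$.*

*Proof.* Let dots denote derivatives along a unit direction. We claim that, for an absolute constant $C_2$,
$$\sum_jp_j\le1,\qquad\sum_j|\dot p_j|\le C_2/k,\qquad\sum_j|\ddot p_j|\le C_2/k^2. \tag{11}$$
The $p_j$ are sums of squares of disjoint sets of entries of the unit vector $\alpha=\bigotimes_j(\cos\vartheta_j,\sin\vartheta_j)$. Let $\alpha^i$ and $\alpha^{ij}$ ($i<j$) arise from $\alpha$ by rotating the indicated factors through $\pi/2$. Together with $\alpha$, these vectors are orthonormal, and
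$$\dot\alpha=\sum_i\dot\vartheta_i\alpha^i,\qquad\ddot\alpha=\sum_i\ddot\vartheta_i\alpha^i-\|\dot\vartheta\|^2\alpha+2\sum_{i<j}\dot\vartheta_i\dot\vartheta_j\alpha^{ij}.$$
Since $\|\dot\vartheta\|=O(1/k)$ and $\|\ddot\vartheta\|=O(1/k^2)$, we get $\|\dot\alpha\|=O(1/k)$ and $\|\ddot\alpha\|=O(1/k^2)$. The last two sums in (11) are at most $2\|\dot\alpha\|$ and $2\|\dot\alpha\|^2+2\|\ddot\alpha\|$. This proves (11). We fix $C_0:=8C_2+1$.

(i) The function $a_j^T\varphi(w^j)$ has gradient norm $\le\|a_j\|=O(k)$. Its Hessian is diagonal with entries $O(\|a_j\|_\infty/\mu)=O(1)$. Since $s\mu^2=k$, we also have $\|\nabla c_j\|=O(k^{-1/2})$ and $\|\nabla^2c_j\|=O(1/k)$. Hence
$$|V_j|=O(k^2),\qquad\|\nabla V_j\|=O(k),\qquad\|\nabla^2V_j\|=O(1).$$
The same three bounds hold for $\sum_j\Psi(t_j)$, and so, by (11), for $F$.

The two radial factors have first derivatives $O(1/R)$ and second derivatives $O(1/R^2)$. Thus their products with $F$ and $H$ have Hessians of norm $O(1)$. Also, $\nabla P$ is 1-Lipschitz. Finally, $f(0)=0$ and $f\ge-\sup|F|$.

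(ii) For $\|x\|\le2R$, the gradient $\nabla_xf$ differs from $\nabla(P+F)$ by a vector of norm $O(k^{13}/R)\le\frac14$. It suffices to show $\|\nabla(P+F)\|_q>\frac12$. By regularity and (10),
$$|a_j^T\varphi(w^j)|\le2s\cdot3\mu^2+k=7k.$$
So the first occurrence of $\chi$ in $V_j$ has its argument in the linear range, and $|V_j|\le8k$.

CASE 1: Some $t_j$ lies in $[2,2k]$. Since $\Psi'(t_j)=1$ and $\partial V_j/\partial t_j\le0$, (11) gives
$$\partial(P+F)/\partial t_j\le8C_2-C_0=-1.$$

In the remaining cases, let $j$ be the first index with $t_j<2$. It exists because $t_k\le1$. Then $t_i>2k$ for $i<j$. Hence, near $x$, we have $p_j=1$ and all other weights vanish.

CASE 2: $c_j\ge\frac14$. Then $\psi(8c_j-1)=1$, and
$$\partial(P+F)/\partial t_j\le-\chi'(t_j)+\min(t_j,0)\le-1.$$

CASE 3: $c_j<\frac14$. Then fewer than $s/4$ indices $b\in S_j$ have $w^j_b\ge\mu$, so more than $s/4$ of them have $w^j_b<\mu$. The second term of $V_j$ is nonincreasing in $w_b^j$. For each of the latter indices we therefore get
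$$\partial(P+F)/\partial w_b^j\le-\tfrac34\mu\,\chi'(w^j_b/\mu)+\min(w^j_b,0)\le-\tfrac34\mu.$$
Hence $\|\nabla(P+F)\|_q\ge\frac34\mu(s/4)^{1/q}\ge\frac34\,4^{-1/4}>\frac12$. □

### 5.3 The cost of the stages

Put $m:=\lfloor k^2/(800\mu^2)\rfloor\le k^3$. The next proof follows the argument of Arias-Castro, Candès & Davenport [2] for adaptive sensing.

**5.5 Proposition.** *Suppose that a randomized procedure makes at most $m$ adaptive linear measurements of $a_j$ and then names a set $\mathcal I$ of at most $d/400$ indices. Then $\Pr(|\mathcal I\cap S_j|>s/8)\le\frac14$.*

*Proof.* By Gram–Schmidt, we may assume that the measurement vectors $u_1,\dots,u_m$ are orthonormal. Given $S_j$ and the past, the noise $\xi_j^Tu_t$ then has the law $N(0,k^2/d)$.

Let $\mathbf P^b_0$ and $\mathbf P^b_1$ be the laws of the run conditioned on $b\notin S_j$ and on $b\in S_j$. Since $s/d\le\frac12$, the expectation of a nonnegative variable under $\mathbf P_0^b$ is at most twice its unconditional expectation. Condition on the other memberships, and use the convexity and the chain rule of relative entropy. This gives
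$$\sum_b\mathrm{KL}(\mathbf P^b_0\|\mathbf P^b_1)\le\frac{\mu^2d}{2k^2}\sum_b\mathbf E^b_0\sum_tu_{t,b}^2\le\frac{\mu^2dm}{k^2}\le\frac d{800}.$$
By the inequalities of Pinsker and Cauchy–Schwarz, the $d$ total variation distances sum to at most $d/40$. Therefore
$$\mathbf E|\mathcal I\cap S_j|=\frac sd\sum_b\mathbf P_1^b(b\in\mathcal I)\le\frac sd\Big(2\cdot\frac d{400}+\frac d{40}\Big)<\frac s{32}.$$
Markov's inequality completes the proof. □

**5.6 Theorem.** *There are absolute constants $c,T_0>0$ with the following property. Let $4\le q\le\infty$, $T\ge T_0$ and $n\ge T^{18}$. For every stochastic algorithm that makes at most*
$$c\,T^{(3q-4)/(2q-4)}$$
*evaluations, there is a function with (A1) and (A2) for which its output satisfies (1) with probability less than $\frac12$.*

*Proof.* First let an algorithm run on the random function $f(x,y)$. Count its output as a last query, and suppose that there are $N\le km/4\le k^4$ queries in all. Call a query *near* if $\|x\|\le3R$. The answers to the other queries do not involve $F$. We bound the probabilities of four events.

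*Event 1: Some query violates (9).* The data of $F$ are independent of $H$ and may be treated as part of the algorithm's randomness. So this event has probability $\le0.01$.

*Event 2: Some near query violates (10).* Fix $j$ and all randomness except $\xi_j$. The answers depend on $\xi_j$ only through at most $N$ adaptive linear measurements, with vectors $\varphi(w^j)$ of norm $\le3R$. By Gram–Schmidt, the projection of $\xi_j$ onto their span has expected squared norm $\le Nk^2/d$. Markov's inequality and a sum over $j$ bound the probability by $9kR^2N/d\le9/k$.

For the other two events we define a simulated run. It keeps a current stage $j$, initially 1. On a near query, it first increases $j$ as long as $j\le k$ and $c_j>\frac18$. It then answers with the value of $f$ obtained by replacing $t_i$ by 0 in $F$ for all $i\ge j$. Other queries are answered exactly.

*Event 3: In the simulated run, some near query has $t_i>1$ for an index $i\ge j$,* where $j$ is the stage after the update. Up to that moment the run has not used $b_j,\dots,b_k$. A near query has at most $9R^2$ coordinates of $x$ exceeding 1. So the probability is $\le9R^2N/d\le9/k^2$.

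Outside Event 3, the simulated and true runs coincide. Indeed, if $j\le k$ and $t_i\le1$ for all $i\ge j$, then $\Psi(t_i)=\vartheta_i=0$ for these $i$, and $p_i=0$ for $i>j$. Moreover, $V_j$ does not depend on $t_j$, because $c_j\le\frac18$.

*Event 4: The simulated run completes all $k$ stages.* Call a stage *fast* if it is completed before $m$ queries have been answered during it. When stage $j$ begins, $(S_j,\xi_j)$ is independent of the past. During the stage, each answer depends on this pair only through $a_j^T\varphi(w^j)$.

Consider the procedure that continues the run for $m$ queries as if stage $j$ were never completed and the second term of $V_j$ were zero. It names all indices $b$ with $w^j_b>\mu/2$ in one of its near queries. There are at most
$$36R^2m/\mu^2\le36k^{32}\le d/400$$
such indices. If the stage is fast, then $c_j>\frac18$ at one of these queries, so more than $s/8$ of the named indices lie in $S_j$. By Proposition 5.5, each stage is fast with probability $\le\frac14$.

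If all stages are completed within $km/4$ queries, at least $3k/4$ of them are fast. By Markov's inequality, Event 4 has probability $\le\frac13$.

Now suppose that the data are regular and none of the four events occurs. If the output has $\|x\|\ge2R$, then $\|\nabla_yf\|_\infty>1$ by (9). Otherwise it satisfies $t_k\le1$ and (10), and Proposition 5.4(ii) applies. In both cases $\|\nabla f\|_q>\frac14$.

For large $k$, the four events have total probability $\le0.36$. Hence there is a function with regular data for which the output has $\|\nabla f\|_q\le\frac14$ with probability at most $0.36/0.99<\frac12$.

Finally, take $k=\lfloor\sqrt T/(4C_1)\rfloor$ and use the functions
$$\frac{16C_1\varepsilon^2}L\,f\Big(\frac{L}{4C_1\varepsilon}\,\cdot\Big).$$
For regular data they satisfy (A1) and (A2), by Proposition 5.4(i), and the threshold $\frac14$ becomes $\varepsilon$. They have $2kd+n_0\le k^{36}\le T^{18}$ variables, and we add unused variables to reach $n$. Since
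$$km/4\ge k^{(3q-4)/(q-2)}/6400,$$
the theorem follows. □
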